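# The exact limits of distance-based docking under drift

Claude

*Autonomous unpublished manuscript*

*Abstract*— A vehicle in $\mathbf R^m$, $m\ge2$, is modeled as a single integrator with sampling period $T$ and speed at most $U$. It measures only its distance $d_k$ to a landmark, while an unmeasured drift $w_k$ perturbs the relative position. We determine how well any localization-navigation scheme can reject this drift. With $u_k$ the commanded velocity, the bound $2\lambda d_n+\kappa T\sum\|u_k\|^2\le T\sum\|w_k\|^2+\mathrm{const}$, where $\lambda>0$ and $\kappa\ge0$, can be enforced if $\lambda^2/U^2+\kappa<1/m$ and cannot be enforced if $\lambda^2/U^2+\kappa>1/m$. Among schemes that dock under every finite-energy drift, the infimal $\ell_2$ gain from drift to input is $\sqrt m$. Under white Gaussian drift of intensity $\sigma^2$, the longest mean time for which the vehicle can stay within distance $R$ is $\exp\big((1+o(1))UR/(\sigma^2\sqrt m)\big)$ as $R\to\infty$, with or without independent sub-Gaussian range noise. One explicit scheme, suitably tuned, approaches each of these limits. The matching lower bounds use a sphere of indistinguishable landmarks that moves by Möbius transformations.

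## I. Introduction

A vehicle that senses only its distance to a landmark has to infer the direction of the landmark from the way the distance responds to its own motion. The inference is ambiguous once the landmark moves or the odometry errs, because a change of distance may then be due either to the vehicle or to the drift. Part of the available speed must therefore be spent on localization. This paper determines exactly how much performance is lost as a result.

Our starting point is the work of Nguyen, Qiu, Cao, Nguyen and Xie [1]. For a discrete-time integrator with bounded velocity, they combined a gradient estimator with an excitation that shrinks with the distance, and proved docking at a fixed landmark from exact measurements. They examined a drifting landmark, and the balance between excitation and homing, by simulation. We keep their vehicle model in any dimension $m\ge2$, add an arbitrary drift, and optimize over all causal schemes. There are three results.

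1) The trade-off between distance, control energy and drift energy has the boundary $\lambda^2/U^2+\kappa=1/m$, for every sampling period (Theorem IV.1).

2) Among schemes that dock under every finite-energy drift, the infimal $\ell_2$ gain from drift to input is $\sqrt m$. Without a speed bound, the optimal $H_\infty$ gain from drift to position and input tends to $\sqrt m$ as $T\to0$ (Theorem IV.2).

3) Under white Gaussian drift, the optimal exponent of the mean time to reach a large distance is $U/(\sigma^2\sqrt m)$. It depends neither on the sampling period nor on independent sub-Gaussian range noise (Theorem V.1).

The related literature has two strands. The first gives sufficient conditions under which particular range-only laws succeed. It includes adaptive docking [1]–[3], circumnavigation under slow drift [4], and pursuit of a target with bounded speed [5] or with bounded speed and acceleration [6]. The second strand is minimax dual control, where the information state is in general infinite-dimensional [7]. Rantzer [8], [9] found explicit solutions of Bellman inequalities for plants with measured state and unknown parameters. The closest work is that of Kjellqvist [10], who treated the unsaturated scalar case of our problem and obtained a suboptimal $\ell_2$ gain below $4$ for $T=1$. His reduction requires finitely many states to be consistent with each measurement, which fails for $m\ge2$. To our knowledge, none of the three optimal values above was known.

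We borrow the shrinking excitation and the squared-range identity from [1]. The estimator is analyzed by the usual inequality for projected gradient steps [11], in the spirit of the $H_\infty$ analysis of LMS [12]. Averaging over indistinguishable hypotheses appears, for pairs of hypotheses, in [8], [10]. Our hypotheses move according to a variant of the bicycle equation, whose flow is known to be Möbius [13]–[15], and their distribution belongs to the spherical Cauchy family [16]. The lower bounds are sharp because of a covariance inequality for this family (Proposition IV.2) and a matching way of expanding the sphere (Proposition IV.3).

Section II formulates the problem and Section III describes the scheme. Section IV treats worst-case drift, Section V treats random drift, and Section VI concludes.

Notations: $\|\cdot\|$ is the Euclidean norm and a prime denotes transposition. $\pi_U$ is the projection onto the closed ball of radius $U$ about the origin, and $x_+=\max\{x,0\}$. $\mathbf P$ and $\mathbf E$ denote probability and expectation. $C$ is a finite constant that may change from line to line and depends neither on time nor on the realization of the disturbances.

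## II. Problem Formulation

Let $q_k\in\mathbf R^m$, $m\ge2$, be the position of the vehicle relative to the landmark, and let $d_k=\|q_k\|$. The model is

$$q_{k+1}=q_k+T(u_k+w_k),\qquad \|u_k\|\le U,\qquad y_k=(d_k+v_k)_+ .\tag{1}$$

The odometer reports $Tu_k$. The drift $w_k$ collects what it misses, including the motion of the landmark. The range reading is $y_k$, and $v_k$ is its noise.

A *scheme* is any sequence of measurable maps $(y_0,\dots,y_k)\mapsto u_k$ that respects the speed bound. Its memory and computation are unrestricted. The vehicle *docks* if $d_k\to0$.

**Definition II.1.** *A pair $(\lambda,\kappa)$ with $\lambda>0$, $\kappa\ge0$ is attainable if some scheme ensures, for $v\equiv0$ and all $q_0$, $w$ and $n$,*

$$2\lambda d_n+\kappa T\sum_{k<n}\|u_k\|^2\le T\sum_{k<n}\|w_k\|^2+C(q_0).\tag{2}$$

Thus $2\lambda$ is the drift energy needed per unit of separation. Similarly, a scheme has *gain at most $\gamma$* from $w$ to a signal $o$ if $\sum_{k<n}\|o_k\|^2\le\gamma^2\sum_{k<n}\|w_k\|^2+C(q_0)$ for $v\equiv0$ and all $q_0,w,n$.

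**Remark II.1.** *If $q_k$ were measured, one could apply $u_k=-\pi_U(q_k/T)$. With $\varrho_k=(d_k-TU)_+$ this gives $d_{k+1}\le\varrho_k+T\|w_k\|$, and hence*

$$4U(\varrho_{k+1}-\varrho_k)\le T\|w_k\|^2,\qquad T\|u_{k+1}\|^2+2U(\varrho_{k+1}-\varrho_k)\le T\|w_k\|^2 .$$

*Position feedback therefore achieves the pair $(2U,0)$, and gain at most $1$ from $w$ to $u$, in every dimension.*

## III. An Integrated Scheme of Localization and Navigation

The scheme has parameters $\eta\in(0,1)$, $\alpha>0$, $\delta\in(0,\eta]$ and an integer $L\ge1$. Put

$$\tau=LT,\qquad f(y)=\min\{\delta y,\ \eta\tau U\}.$$

Time is divided into cycles, and cycle $j$ starts at step $k_j=jmL$. A cycle consists of $m$ straight legs of $L$ steps each. The legs have a common length $\ell$ and orthonormal directions $e_1,\dots,e_m$. Within a cycle, a superscript $i$ refers to step $k_j+iL$, and $f$ abbreviates $f(y^0)$.

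### A. Adaptive estimator for the bearing

The bearing is $\theta_k=q_k/d_k$, or a fixed unit vector if $q_k=0$. Its estimate $\hat\theta$ lies in the closed unit ball and starts at $0$. At the end of a cycle it is updated by

$$g=\sum_{i=1}^m(y^i-y^{i-1})e_i,\qquad \hat\theta^+=\pi_1\Big(\hat\theta+\frac{\alpha\ell}{f^2}\,g\Big).\tag{3}$$

If $f=0$, the estimate is left unchanged.

### B. Bounded controller for navigation

At the start of a cycle let $x=\|\hat\theta\|$, and choose the length and the orthonormal directions so that

$$\ell=\frac{f}{\max\{x,\eta\}},\qquad e_i'\hat\theta=-\frac{x}{\sqrt m},\quad i=1,\dots,m.\tag{4}$$

For $x=0$ take the standard basis. Otherwise, apply to it a reflection that sends $(1,\dots,1)'/\sqrt m$ to $-\hat\theta/x$. The input on leg $i$ is $u_k=\ell e_i/\tau$. The speed bound holds because

$$f\le\ell\le f/\eta\le\tau U.$$

**Remark III.1.** *The vehicle follows the edges of a cube whose diagonal points toward the estimated landmark. Every leg makes the angle $\arccos(1/\sqrt m)$ with that diagonal, which is $45^\circ$ in the plane and about $54.7^\circ$ in space. The ratio of excitation to homing, a tuning parameter in [1], is thus fixed at $\sqrt{m-1}$.*

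### C. Main algorithm

---

**Algorithm 1** Docking along the edges of a cube

1. Set $\hat\theta:=0$ and read $y^0$.
2. Compute $\ell$ and $e_1,\dots,e_m$ from (4).
3. For $i=1,\dots,m$, apply $\ell e_i/\tau$ for $L$ steps and then read $y^i$.
4. Update $\hat\theta$ by (3), set $y^0:=y^m$, and return to line 2.

---

## IV. Performance Analysis

We first prove a dissipation inequality for Algorithm 1. We then construct drifts that no scheme can tell apart, and show that the resulting bounds meet.

### A. Stability

Range noise is absorbed into the apparent position $z_k=y_k\theta_k$, which satisfies $\|z_k\|=y_k$ and $\|z_k-q_k\|\le|v_k|$. For one cycle define

$$\omega_i=z^i-z^{i-1}-\ell e_i,\qquad J=\sum_{i=1}^m\|\omega_i\|^2 .$$

Let $\bar\omega_i$ be the sum of $Tw_k$ over leg $i$. Then $\|\omega_i\|\le\|\bar\omega_i\|+|v^{i-1}|+|v^i|$, so for $0<\varepsilon\le1$,

$$J\le(1+\varepsilon)\sum_{i=1}^m\|\bar\omega_i\|^2+\frac8\varepsilon\sum_{i=0}^m(v^i)^2.\tag{5}$$

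At the start of each cycle we evaluate the storage function

$$V=\frac2{\sqrt m}\int_0^{y}f(s)\,ds+\frac{f(y)^2}{\alpha}\|\hat\theta-\theta\|^2 .$$

With $y_*=\eta\tau U/\delta$, it satisfies

$$\frac{2\eta\tau U}{\sqrt m}(y-y_*)_+\le V\le C(1+y).\tag{6}$$

**Proposition IV.1** (Dissipation over one cycle). *For all $\eta\in(0,1)$ and $\varepsilon>0$ there are $\alpha,\delta$, depending only on $m,\eta,\varepsilon$, such that every cycle satisfies*

$$V^+-V\le(1+\varepsilon)J-(1-\eta^2-\varepsilon)\ell^2.\tag{7}$$

*This holds for arbitrary $w$ and $v$, and also for $U=\infty$.*

*Proof.* Write $\theta=\theta^0$, $\Delta=y^m-y^0$ and $S=\sum_i(\ell+\|\omega_i\|)$. Each of $f$, $\sqrt J$, $\|g\|$, $\|z^i-z^0\|$ and $|y^i-y^0|$ is at most $S$, and $S^2\le2m^2(\ell^2+J)$. Since $y^0\|\theta^i-\theta\|\le|y^0-y^i|+\|z^i-z^0\|\le2S$, we have

$$f\|\theta^i-\theta\|\le2\delta S,\qquad \ell\|\theta^i-\theta\|\le2\delta S/\eta.\tag{8}$$

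Let $\psi_i=(z^i+z^{i-1})/(y^i+y^{i-1})$, or $\psi_i=\theta^i$ if the denominator vanishes. This is a convex combination of $\theta^{i-1}$ and $\theta^i$. Factoring the difference of squared ranges gives $y^i-y^{i-1}=\psi_i'(\ell e_i+\omega_i)$, so

$$e_i'(g-\ell\theta)=\psi_i'\omega_i+\ell(\psi_i-\theta)'e_i .$$

By (8), $\|g-\ell\theta\|\le\sqrt J+2\sqrt m\,\delta S/\eta$. As $\delta\le\eta$,

$$\|g-\ell\theta\|^2\le J+8m(\delta/\eta)S^2.\tag{9}$$

The projection in (3) does not increase the distance to $\theta$. Therefore

$$\frac{f^2}{\alpha}\big(\|\hat\theta^+-\theta\|^2-\|\hat\theta-\theta\|^2\big)\le2\ell\hat\theta'g-2\ell\theta'g+\frac{\alpha}{\eta^2}S^2,\tag{10}$$

which is also true when $f=\ell=0$. By (4) and $\|g\|^2\ge\Delta^2/m$,

$$\hat\theta'g=-\frac{x\Delta}{\sqrt m},\qquad -2\ell\theta'g\le\|g-\ell\theta\|^2-\frac{\Delta^2}m-\ell^2.\tag{11}$$

It remains to account for the changes of $y$ and $\theta$. The function $f(\cdot)$ is $\delta$-Lipschitz, so (8) gives

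$$f(y^m)\|\hat\theta^+-\theta^m\|\le f\|\hat\theta^+-\theta\|+4\delta S .$$

The square of the left side is thus at most $f^2\|\hat\theta^+-\theta\|^2+32\delta S^2$. The integral term of $V$ increases by at most $2f\Delta/\sqrt m+\delta S^2$. Together with (9)–(11), this yields

$$V^+-V\le J-\ell^2+\Big[\frac{2(f-x\ell)\Delta}{\sqrt m}-\frac{\Delta^2}m\Big]+\Big(\frac\alpha{\eta^2}+\frac{8m\delta}\eta+\frac{32\delta}\alpha+\delta\Big)S^2 .$$

The square bracket is at most $(f-x\ell)^2=(\eta-x)_+^2\ell^2\le\eta^2\ell^2$. Choose first $\alpha$ and then $\delta$ so that the coefficient of $S^2$ is at most $\varepsilon/(2m^2)$. ∎

### B. Indistinguishable drifts

For $a\in\mathbf R^m$ let $K(a)=\begin{bmatrix}0&a'\\ a&0\end{bmatrix}$. These matrices and the spatial rotations generate the Lorentz group $SO^+(1,m)$, which preserves the cone $\{(D,D\theta):D>0,\ \|\theta\|=1\}$.

Let $\Theta$ be uniform on the unit sphere. For $\Lambda\in SO^+(1,m)$ define a random number $D>0$ and a random unit vector $\theta$ by

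$$\Lambda\begin{bmatrix}1\\ \Theta\end{bmatrix}=D\begin{bmatrix}1\\ \theta\end{bmatrix}.\tag{12}$$

We use three smooth functions of $\Lambda$:

$$\bar\theta=\mathbf E\theta,\qquad \Sigma=\mathbf E(\theta-\bar\theta)(\theta-\bar\theta)',\qquad F=\exp(\mathbf E\log D).$$

Every $\Lambda$ is a rotation followed by a boost $\exp(sK(e))$, with $s\ge0$ and $\|e\|=1$. The rotation does not change the law of $\Theta$. Write $\Theta=\tanh(\xi)e+\operatorname{sech}(\xi)\zeta$. Here $\xi$ has density proportional to $\operatorname{sech}^{m-1}\xi$, and $\zeta$ is independent of $\xi$ and uniform on the unit sphere of $e^\perp$. Then, in distribution,

$$\theta=\tanh(s+\xi)e+\operatorname{sech}(s+\xi)\zeta,\qquad D=\frac{\cosh(s+\xi)}{\cosh\xi}.\tag{13}$$

**Proposition IV.2** (Covariance inequality). *For every $\Lambda\in SO^+(1,m)$,*

$$F\ge1,\qquad \Sigma\preceq\frac1{mF}\,I.\tag{14}$$

*Moreover, $c_m\exp(s)\le F\le\exp(s)$ for a constant $c_m>0$.*

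*Proof.* The last claim follows from $\tfrac12(1+\tanh\xi)\le D\exp(-s)\le1$, since $\log(1+\tanh\xi)$ is integrable.

In this proof a dot denotes $d/ds$. Put

$$\mu=\mathbf E\tanh(s+\xi),\qquad A=\frac{\mathbf E\operatorname{sech}^2(s+\xi)}{m-1}.$$

By (13), $\dot\mu=(m-1)A$ and $\dot F=\mu F$. At $s=0$ we have $\mu=0$, $F=1$ and $A=1/m$. Hence $\mu\ge0$ and $F\ge1$ for all $s\ge0$.

The matrix $\Sigma$ has eigenvalue $A$ on $e^\perp$ and trace $1-\mu^2$. Its eigenvalue along $e$ is therefore $A+Z$, where $Z=1-\mu^2-mA$. It suffices to prove $Z\le0$ and $AF\le1/m$.

Integration by parts gives $A=\mathbf E[\tanh(s+\xi)\tanh\xi]$. For $s>0$, the subtraction formula for $\tanh$ reads

$$1-\tanh(s+\xi)\tanh\xi=\big(\tanh(s+\xi)-\tanh\xi\big)\coth s .$$

Taking expectations, $A=1-\mu\coth s$. Differentiating gives $\dot A=(1-mA)\coth s-\mu$, and consequently

$$\dot A+\mu A=Z\coth s,\qquad \dot Z=-mZ\coth s-(m-2)\mu A .$$

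Since $m\ge2$, the second equation shows that $Z\sinh^m s$ is nonincreasing. It vanishes at $s=0$, so $Z\le0$. The first equation then shows that $AF$ is nonincreasing, so $AF\le1/m$. ∎

Below, $u(t)=u_k$ for $kT\le t<(k+1)T$.

**Proposition IV.3** (An expanding sphere of hypotheses). *Fix a scheme, $q_0$ and $c\ge0$, and let $v\equiv0$. There are drifts $w(\Theta)$ that all produce the same distances and inputs, and a function $F(t)\ge1$, such that for $n\ge1$,*

$$d_n\ge h(nT),\qquad h(t)=1+\int_T^t\frac c{F},\tag{15}$$

$$\mathbf E\,T\sum_{k<n}\|w_k\|^2\le C(q_0)+\int_T^{nT}\frac{c^2+\|u\|^2/m}{F}\,dt.\tag{16}$$

*This also holds for $U=\infty$. If $c>0$ and $U<\infty$, then $h(t)\to\infty$.*

*Proof.* Choose $w_0$ so that $q_1=\Theta$. Starting from $r(T)=1$ and $\Lambda(T)=I$, solve

$$a=u-c\bar\theta,\qquad \dot r=c+a'\bar\theta,\qquad \dot\Lambda=\frac1rK(a)\Lambda,\tag{17}$$

one sampling interval at a time, giving the scheme the readings $y_k=r(kT)$ for $k\ge1$. None of $u,r,\Lambda$ depends on $\Theta$. Differentiating (12) gives

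$$\frac{d}{dt}\log D=\frac{a'\theta}r,\qquad r\dot\theta=a-(a'\theta)\theta .$$

Hence $\frac d{dt}\log F=a'\bar\theta/r$, and $h=r/F$ satisfies $\dot h=c/F$. It follows that $r\ge h\ge1$. Also $\dot r=c(1-\|\bar\theta\|^2)+u'\bar\theta\le c+\|u\|$, so the solution exists for all time.

Set $q=r\theta$. Then $\dot q=u+w$ with

$$w=c(\theta-\bar\theta)-\big(a'(\theta-\bar\theta)\big)\theta.\tag{18}$$

For $k\ge1$, let $w_k$ be the average of $w$ over $[kT,(k+1)T]$. The samples $q(kT)$ then form a closed-loop trajectory of (1) with $d_k=r(kT)$, which proves (15).

Since $\theta'(\theta-\bar\theta)=1-\bar\theta'\theta$, averaging over $\Theta$ and applying (14) gives

$$\begin{aligned}\mathbf E\|w\|^2&=c^2\operatorname{tr}\Sigma+a'\Sigma a+2c\bar\theta'\Sigma a\\&=c^2\operatorname{tr}\Sigma+u'\Sigma u-c^2\bar\theta'\Sigma\bar\theta\ \le\ \frac{c^2+\|u\|^2/m}{F}.\end{aligned}\tag{19}$$

Jensen's inequality on each sampling interval gives (16).

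Finally, $\dot h/h=c/r\ge c/(1+(c+U)(t-T))$, whose integral diverges if $c>0$ and $U<\infty$. ∎

### C. Optimality

**Theorem IV.1.** *Let $m\ge2$, $T>0$, $0<U<\infty$, $\lambda>0$ and $\kappa\ge0$.*

1) *If $\lambda^2/U^2+\kappa>1/m$, then $(\lambda,\kappa)$ is not attainable.*

2) *If $\lambda^2/U^2+\kappa<1/m$, then $(\lambda,\kappa)$ is attained by Algorithm 1. Given any $\nu>0$, its parameters can be chosen so that (2) holds for arbitrary range noise once $\nu\sum_{k\le n}v_k^2$ is added to the right side. With these parameters the vehicle docks whenever $w,v\in\ell_2$.*

*Proof.* 1) Suppose a scheme ensures (2). Average (2) over the drifts of Proposition IV.3 with $c=\lambda$. By (15), (16) and $\kappa\ge\kappa/F$,

$$\int_T^{nT}\frac{\lambda^2-(1/m-\kappa)\|u\|^2}{F}\,dt\le C(q_0)\quad\text{for all }n .$$

The numerator is at least $\lambda^2-(1/m-\kappa)_+U^2>0$, while $\int_T^{nT}dt/F=(h(nT)-1)/\lambda\to\infty$. This is a contradiction.

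2) Choose $\eta$ with $m\lambda^2/U^2<\eta^2<1-m\kappa$. Then choose $\varepsilon\in(0,1)$ with

$$\eta U/\sqrt m>(1+\varepsilon)^2\lambda,\qquad 1-\eta^2-\varepsilon>(1+\varepsilon)^2m\kappa,$$

and take $\alpha,\delta$ from Proposition IV.1. Over a cycle, $T\sum\|u_k\|^2=m\ell^2/\tau$. Over leg $i$, $\|\bar\omega_i\|^2\le\tau T\sum\|w_k\|^2$. Sum (7) over the first $j$ cycles, apply (5) and (6), and divide by $(1+\varepsilon)^2\tau$. Each reading belongs to at most two cycles, so

$$2\lambda(y_{k_j}-y_*)+\kappa T\sum_{k<k_j}\|u_k\|^2\le C(1+y_0)+T\sum_{k<k_j}\|w_k\|^2+\frac{16}{\varepsilon\tau}\sum_{k\le k_j}v_k^2 .$$

Take $L$ so large that $16/(\varepsilon\tau)\le\nu/3$. For $k_j\le n<k_{j+1}$, the control energy of the unfinished cycle is bounded, and

$$d_n\le y_{k_j}+|v_{k_j}|+m\tau U+T\sum_{k_j\le k<n}\|w_k\| .$$

Use $y_0\le d_0+|v_0|$ and $2\lambda\|w_k\|\le\lambda^2+\|w_k\|^2$, and bound each of the two terms linear in $|v|$ by $C+\nu v^2/3$. This gives the stated inequality.

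If $w,v\in\ell_2$, then (5), (7) and $V\ge0$ show that the leg lengths are square summable. Since $f\le\ell$, we get $y_{k_j}\to0$. As $u_k$, $w_k$ and $v_k$ all tend to zero, $d_k\to0$. ∎

**Theorem IV.2.** *Let $m\ge2$ and $v\equiv0$.*

1) *Fix $T>0$ and $0<U<\infty$. Among schemes that dock for every $q_0$ and every $w\in\ell_2$, the infimal gain from $w$ to $u$ is $\sqrt m$.*

2) *For $U=\infty$, let $\gamma_*(T)$ be the infimal gain from $w$ to $(q,u)$ over all schemes. Then $\sqrt m\le\gamma_*(T)<\infty$ for every $T$, and $\gamma_*(T)\to\sqrt m$ as $T\to0$.*

*Proof.* Suppose a scheme has gain at most $\gamma<\sqrt m$ from $w$ to $u$. Averaging over the drifts of Proposition IV.3 with $c=0$ gives

$$(1-\gamma^2/m)\sum_{k<n}\|u_k\|^2\le C(q_0).$$

Thus $u\in\ell_2$, and (16) shows that $w(\Theta)\in\ell_2$ for almost every $\Theta$. Yet $d_n\ge1$ for all $n\ge1$. The scheme therefore fails to dock under some square-summable drift, and it has no finite gain to $q$. This proves both lower bounds.

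For the upper bound in 1), let $\gamma>\sqrt m$ and apply Theorem IV.1 with $\kappa=\gamma^{-2}$ and a small $\lambda$.

For 2), take $L=1$, so that $J=T^2\sum\|w_k\|^2$ over a cycle. An unfinished cycle can be completed with zero drift, so it suffices to consider whole cycles. For small $\eta,\varepsilon$, inequality (7) bounds the squared gain from $w$ to $u$ by

$$\gamma_1^2=\frac{m(1+\varepsilon)}{1-\eta^2-\varepsilon}.$$

Within a cycle, $d_k\le\ell/\delta+S\le2S/\delta$. Summing over that cycle,

$$\sum d_k^2\le8m^3\delta^{-2}T^2\sum\big(\|u_k\|^2+\|w_k\|^2\big).$$

Hence $\gamma_*(T)^2\le\gamma_1^2+8m^3\delta^{-2}T^2(1+\gamma_1^2)$, where $\delta$ does not depend on $T$. Let $T\to0$, and then $\eta,\varepsilon\to0$. ∎

## V. A Randomly Drifting Landmark

We now show that the factor $\sqrt m$ also governs a drift that is random and does not react to the vehicle. Throughout this section $U<\infty$.

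**Assumption V.1.** *The vectors $Tw_k$ are independent with law $\mathcal N(0,\sigma^2TI)$, $\sigma>0$. The $v_k$ are independent and identically distributed, independent of $w$, and $\mathbf E\exp(bv_0^2)<\infty$ for some $b>0$. The case $v\equiv0$ is allowed.*

Define

$$\chi=\frac{U}{\sigma^2\sqrt m},\qquad N_R=\min\{k:d_k\ge R\}.$$

If $R$ is the reach of the ranging radio, $N_R$ is the step at which contact is lost.

### A. Stability

**Proposition V.1** (Exponential moments). *Under Assumption V.1, for every $\chi_1\in(0,\chi)$ the parameters of Algorithm 1 can be chosen so that $\sup_k\mathbf E\exp(\chi_1d_k)<\infty$ for every $q_0$.*

*Proof.* Choose $\eta,\varepsilon\in(0,1)$ with

$$1-\eta^2-\varepsilon>0,\qquad \chi_2:=\frac{(1-\varepsilon)\eta}{(1+\varepsilon)^2}\,\chi>\chi_1,$$

and take $\alpha,\delta$ from Proposition IV.1. For cycle $j$ put

$$G_j=(1+\varepsilon)^2\sum_{i=1}^m\|\bar\omega_i\|^2+\frac{16}\varepsilon\sum_{i=0}^m(v^i)^2 .$$

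Then $(1+\varepsilon)J\le G_j$ by (5). Let $M=(1-\eta^2-\varepsilon)(\eta\tau U)^2$, and let $V_*$ bound $V$ on $\{y\le y_*\}$. If $V_j>V_*$, then $\ell\ge\eta\tau U$. Thus (7) implies

$$V_{j+1}\le\max\{V_j,\,V_*+M\}+G_j-M .$$

By induction,

$$V_j\le V_0+V_*+M+X_j,\qquad X_j=\max_{0\le i\le j}\sum_{l=i}^{j-1}(G_l-M).\tag{20}$$

Set $\beta=(1-\varepsilon)/(2\sigma^2\tau(1+\varepsilon)^2)$. The vectors $\bar\omega_i$ of all legs are independent with law $\mathcal N(0,\sigma^2\tau I)$, so

$$\mathbf E\exp\big(\beta(1+\varepsilon)^2\|\bar\omega_i\|^2\big)=\varepsilon^{-m/2}.$$

For large $L$ we also have $\mathbf E\exp(32\beta v_0^2/\varepsilon)\le2$. Any $n$ consecutive cycles involve $nm$ legs and $nm+1$ readings, and each reading is counted at most twice. Therefore

$$\mathbf E\exp(\beta X_j)\le2\sum_{n\ge0}\Big(2^m\varepsilon^{-m^2/2}\exp(-\beta M)\Big)^n .$$

Since $\beta M$ is proportional to $\tau$, the series converges for large $L$.

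For $k_j\le k<k_{j+1}$, (6) and (20) give $d_k\le(\beta/\chi_2)X_j+Y_k$, where

$$Y_k=C\Big(1+d_0+|v_0|+|v_{k_j}|+\sum_{k_j\le l<k}\|w_l\|\Big).$$

Every exponential moment of $Y_k$ is bounded uniformly in $k$. Hölder's inequality and $\chi_1<\chi_2$ finish the proof. ∎

### B. Optimality

**Proposition V.2** (Probability of escape). *Let Assumption V.1 hold with $v\equiv0$. There are integers $n_R=\exp(o(R))$ and numbers $p_R=\exp(-\chi R-o(R))$ such that, for all large $R$, every scheme and every $q_0$ with $d_0<R$ satisfy $\mathbf P(N_R\le n_R)\ge p_R$.*

*Proof.* For $t\ge T$, embed (1) in $dq=u\,dt+\sigma\,dW$, where $W$ is a standard Brownian motion independent of $q(T)$. Write $q_0+Tu_0=\rho e$ with $\|e\|=1$ and $0\le\rho<R+TU$. Under $\mathbf P$, the vector $q(T)$ has law $\mathcal N(\rho e,\sigma^2TI)$.

We construct a second law $\mathbf Q$ under which escape is likely, and bound its entropy relative to $\mathbf P$. All estimates are uniform in the scheme and in $q_0$. Put

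$$c=\frac U{\sqrt m},\qquad \bar R=R+TU+2,\qquad h_-=\exp(-\log^2R),\qquad t_R=\frac{R\bar R^2}{c\,h_-}.$$

**Step 1: Construction.** Under $\mathbf Q$, take the following to be independent: a uniform $\Theta$, a radius $r(T)$ uniform on $[\rho+1,\rho+2]$, and scalar Brownian motions $B_0$ and $B_{ij}$, $1\le i<j\le m$. Let $\Lambda(T)=\exp(s_0K(e))$ with $s_0=2\log R$. Let $\Omega_{ij}$ be the $m\times m$ matrix with entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. With $a=u-c\bar\theta$, replace (17) by

$$dr=\Big(c+a'\bar\theta+\frac{(m-1)\sigma^2}{2r}\Big)dt+\sigma\,dB_0,$$

$$d\Lambda=\frac1rK(a)\Lambda\,dt+\frac\sigma r\sum_{i<j}\operatorname{diag}(0,\Omega_{ij})\Lambda\circ dB_{ij}.$$

Here $\circ$ is the Stratonovich differential, which keeps $\Lambda$ in the Lorentz group. The scheme again receives the readings $r(kT)$.

Let $h=r/F$. Initially $r<\bar R$ and, by Proposition IV.2, $h\ge R^{-2}>h_-$. Stop at the first time $\varsigma$ at which $r=\bar R$, $h=h_-$ or $t=T+t_R$. Until then

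$$h_-\le h\le r\le\bar R,\qquad F\le\bar R/h_- .$$

So $(r,\Lambda)$ stays in a compact set, and the equations have a unique strong solution, one sampling interval at a time. This solution and $\varsigma$ are independent of $\Theta$.

Define $\theta$ by (12) and set $q=r\theta$. Since $\sum_{i<j}\Omega_{ij}^2=-(m-1)I$, the Itô correction of $\theta$ cancels the term $(m-1)\sigma^2/(2r)$ in $dr$. We obtain

$$dq=(u+w)\,dt+\sigma\,d\tilde W,\qquad d\tilde W=\theta\,dB_0+\sum_{i<j}\Omega_{ij}\theta\,dB_{ij},$$

where $w$ is the bounded process (18). The covariance rate of $\tilde W$ is $\theta\theta'+(I-\theta\theta')=I$. After $\varsigma$, continue the closed loop with $w=0$ and independent Brownian increments. By Lévy's characterization [17], $\tilde W$ is a standard Brownian motion.

**Step 2: Escape under $\mathbf Q$.** The rotations leave $D$ unchanged, so $d\log F=(a'\bar\theta/r)\,dt$ as before. Hence, up to $\varsigma$,

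$$dh=\frac1F\Big(c+\frac{(m-1)\sigma^2}{2r}\Big)dt+\frac\sigma F\,dB_0,$$

$$d\log h=\Big(\frac cr+\frac{(m-2)\sigma^2}{2r^2}\Big)dt+\frac\sigma r\,dB_0 .$$

The first equation and $h\le\bar R$ give

$$\mathbf E_{\mathbf Q}\int_T^\varsigma\frac cF\,dt\le\bar R.\tag{21}$$

It follows that $\mathbf E_{\mathbf Q}(\varsigma-T)\le\bar R^2/(ch_-)$, and so $\mathbf Q(\varsigma=T+t_R)\le1/R$.

The second equation shows that $\log h$ is a submartingale, since $m\ge2$. Markov's inequality for $\log\bar R-\log h(\varsigma)\ge0$ gives

$$\mathbf Q\big(h(\varsigma)=h_-\big)\le\frac{\log\bar R+2\log R}{\log\bar R+\log^2R}=o(1).$$

Let $\mathcal A$ be the event that $\|q\|$ reaches $\bar R$ during $[T,T+t_R]$. We have shown that $\mathbf Q(\mathcal A)=1-o(1)$.

**Step 3: Relative entropy.** By (13) and $r(T)\ge1$, the Lebesgue density of $q(T)$ under $\mathbf Q$ is at most $C\exp((m-1)s_0)=CR^{2(m-1)}$. By Proposition IV.2, at time $T$,

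$$\mathbf E_{\mathbf Q}\|\theta-e\|^2=2(1-\mu)\le2\operatorname{tr}\Sigma\le2/F\le CR^{-2}.$$

Thus $\mathbf E_{\mathbf Q}\|q(T)-\rho e\|^2\le8+2C\rho^2R^{-2}=O(1)$. The entropy of the law of $q(T)$ relative to $\mathcal N(\rho e,\sigma^2TI)$ is therefore $O(\log R)$.

Under both laws, the path of $q$ is the same function of $q(T)$ and $W$, where under $\mathbf Q$ we set $W=\tilde W+\sigma^{-1}\int w\,dt$. Let $H$ be the entropy of the path law under $\mathbf Q$ relative to that under $\mathbf P$. Girsanov's theorem [17] and the chain rule for relative entropy give

$$H\le O(\log R)+\frac1{2\sigma^2}\mathbf E_{\mathbf Q}\int_T^\varsigma\|w\|^2dt .$$

Because $\Theta$ is independent of $(r,\Lambda,\varsigma)$, inequality (19) lets us replace $\|w\|^2$ by $(c^2+U^2/m)/F=2c^2/F$. By (21),

$$H\le\frac{c\bar R}{\sigma^2}+O(\log R)=\chi R+O(\log R).$$

The data-processing inequality gives $H\ge\mathbf Q(\mathcal A)\log(1/\mathbf P(\mathcal A))-\log2$. Hence $\mathbf P(\mathcal A)\ge\exp(-\chi R-o(R))$.

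**Step 4: Return to the samples.** Consider the first time $t\ge T$ at which $\|q\|\ge\bar R$. Before the next sample the control moves $q$ by at most $TU$. With conditional probability at least $1/2$, the Brownian increment up to that sample has a nonnegative component along $q(t)$. In that case the sampled distance exceeds $R$. The claim follows with $n_R=\lceil t_R/T\rceil+1$. ∎

**Theorem V.1.** *Let $m\ge2$, $T>0$, $0<U<\infty$, and let Assumption V.1 hold. For every fixed $q_0$,*

$$\lim_{R\to\infty}\frac1R\log\ \sup_{\text{schemes}}\mathbf E N_R=\frac{U}{\sigma^2\sqrt m}.$$

*The same number is the supremum of those $\chi_1$ for which some scheme has $\sup_k\mathbf E\exp(\chi_1d_k)<\infty$. Algorithm 1 approaches both optima, with parameters that do not depend on $R$.*

*Proof.* Fix a scheme, and condition on the whole sequence $v$ and on the drift before step $jn_R$. The continuation is a scheme that uses exact ranges, started from a fixed point, and the future drift retains its law. Proposition V.2 therefore gives $\mathbf P(N_R>jn_R)\le(1-p_R)^j$. Consequently

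$$\mathbf EN_R\le n_R/p_R=\exp(\chi R+o(R)),\tag{22}$$

uniformly over schemes.

Conversely, suppose that $\sup_k\mathbf E\exp(\chi_1d_k)\le C$ with $\chi_1>0$. Then $\mathbf P(N_R<n)\le Cn\exp(-\chi_1R)$, so $\mathbf EN_R\ge\exp(\chi_1R)/(8C)$ for large $R$. By (22), this forces $\chi_1\le\chi$. By Proposition V.1, Algorithm 1 achieves every $\chi_1<\chi$. Both assertions follow. ∎

**Remark V.1.** *The schemes in the supremum may be designed for the given $R$. In particular, holding a stand-off distance or orbiting the landmark cannot improve the exponent.*

## VI. Conclusion and Future Works

For a single integrator in dimension $m\ge2$, we determined the optimal rejection of drift from range measurements alone, both in the worst case and under white Gaussian drift. The same mechanism lies behind each limit. A drift can mask the vehicle's probing with at most a fraction $1/m$ of the probing energy, and flying along the edges of a cube forces it to spend essentially that much.

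Several questions remain open. We have not decided whether points on the boundary $\lambda^2/U^2+\kappa=1/m$ are attainable, and our additive constants grow as the boundary is approached. The exact value of $\gamma_*(T)$ at a fixed sampling period is not determined. No simulations or flight tests are reported here. Anisotropic drift and vehicles with inertia are natural next cases.

## References

[1] T.-M. Nguyen, Z. Qiu, M. Cao, T. H. Nguyen, and L. Xie, "An integrated localization-navigation scheme for distance-based docking of UAVs," arXiv preprint, July 2018.

[2] B. Fidan, S. Dasgupta, and B. D. O. Anderson, "Adaptive docking using range measurements," in *Proc. IEEE Conf. Decision and Control*, 2012, pp. 1439–1444.

[3] T.-M. Nguyen, Z. Qiu, M. Cao, T. H. Nguyen, and L. Xie, "Single landmark distance-based navigation," *IEEE Trans. Control Systems Technology*, vol. 28, 2020.

[4] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Automatic Control*, vol. 57, 2012.

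[5] S. D. Bopardikar, F. Bullo, and J. P. Hespanha, "A pursuit game with range-only measurements," in *Proc. IEEE Conf. Decision and Control*, 2008.

[6] A. S. Matveev, M. C. Hoy, and A. V. Savkin, "Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields," arXiv:1502.02224.

[7] M. R. James and J. S. Baras, "Robust $H_\infty$ output feedback control for nonlinear systems," *IEEE Trans. Automatic Control*, vol. 40, pp. 1007–1017, 1995.

[8] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," in *Proc. Learning for Dynamics and Control*, 2021, pp. 893–904.

[9] A. Rantzer, "Minimax optimal dual control – The single input case," arXiv:2604.18550.

[10] O. Kjellqvist, "Minimax dual control with finite-dimensional information state," arXiv:2312.05156.

[11] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. Int. Conf. Machine Learning*, 2003.

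[12] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[13] R. L. Foote, "Geometry of the Prytz planimeter," *Reports on Mathematical Physics*, vol. 42, 1998.

[14] M. Levi and S. Tabachnikov, "On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture, and oscillation of unicycle tracks," *Experimental Mathematics*, vol. 18, 2009.

[15] G. Bor, M. Levi, R. Perline, and S. Tabachnikov, "Tire tracks and integrable curve evolution," arXiv:1705.06314.

[16] S. Kato and P. McCullagh, "Some properties of a Cauchy family on the sphere derived from the Möbius transformations," *Bernoulli*, vol. 26, 2020.

[17] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
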